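# Necessary and Sufficient Conditions for the Limit Laws of the Largest Entries of Heterogeneous Sample Covariance and Correlation Matrices under $2+\delta$ Moments

Claude

*Autonomous unpublished manuscript*

We study the largest off-diagonal entries of the sample covariance and correlation matrices of a $p\times n$ data matrix whose entries are independent and standardized but may have different distributions. Assume that a moment of some order $r\in(2,4]$ is uniformly bounded, that $p\to\infty$, and that $\log p=O(n^\kappa)$ with $\kappa<(r-2)/(3r)$. We give a necessary and sufficient condition for the classical type I extreme value limit. For identically distributed observations and regularly growing $p$, we also determine the almost sure upper limit and characterize the strong law of the logarithm. If the observations are identically distributed, $p=O(n^\alpha)$, and a moment of order greater than $2+2\alpha$ is bounded, both criteria reduce to a probability computed from one observation. Examples with $p=n$ show that the almost sure limit can be any number in $[2,\infty)$, and that the strong law can hold while the extreme value limit fails.

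## 1. Introduction

The largest off-diagonal sample correlation $L_n$ is a standard statistic for testing independence in high dimension. For i.i.d. entries with more than $30$ moments and $p$ proportional to $n$, Jiang [1] proved the strong law $\sqrt{n/\log n}\,L_n\to2$ and a type I extreme value limit for $nL_n^2$. The moment assumption was weakened by Li and Rosalsky [2], Zhou [3], and Liu, Lin and Shao [4]. Li, Liu and Rosalsky [5] and Li, Qi and Rosalsky [6] found necessary and sufficient conditions for i.i.d. entries with $p\asymp n$. These conditions say that products of two entries of size $\sqrt{n\log n}$ are rare, and they show that the extreme value limit is equivalent to the weak law. Cai and Jiang [7] and Shao and Zhou [8] treated i.i.d. entries in ultra-high dimension.

Less is known when the components have different distributions. Remark 1.3 of [4] gives sufficient conditions in terms of uniform tail and moment bounds, and high-dimensional central limit theorems such as [9] supply further sufficient conditions. Ding [10] proved both limit laws for $L_n$ and for the largest sample covariance $T_n$, assuming $p/n\to y\in(0,\infty)$ and bounded moments of order $30+\tau$. The same paper asks whether identical distribution can also be dropped when $p/n\to\infty$. We know of no necessary and sufficient condition for heterogeneous components.

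This paper gives such conditions for all four theorems of [10], with $2+\delta$ moments as the standing assumption and with $\log p$ allowed to grow like a small power of $n$. The i.i.d. criteria do not carry over. With heterogeneous components, many pairs can contain a product that is too small to matter by itself, yet one of these pairs has an ordinary fluctuation large enough to make it the maximum. Our criteria therefore weight each large contribution by the Gaussian probability of covering the remaining distance.

Section 2 states the results. Section 3 contains the lemmas, two propositions on an auxiliary statistic, and the proofs.

## 2. Main Results

Let $X_n=(x_{ik})$ be a real $p\times n$ matrix whose columns are the observations. Put
$$\bar x_i=\frac1n\sum_{k=1}^nx_{ik},\qquad \omega_{ij}=\frac1n\sum_{k=1}^n(x_{ik}-\bar x_i)(x_{jk}-\bar x_j),\qquad \hat\rho_{ij}=\frac{\omega_{ij}}{\sqrt{\omega_{ii}\omega_{jj}}},$$
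with $0/0=0$, and
$$T_n=\max_{i<j}|\omega_{ij}|,\qquad L_n=\max_{i<j}|\hat\rho_{ij}|.$$
We write $\ell=\log p$, $a_n=4\ell-\log\ell$ and $\Psi=1-\Phi$, where $\Phi$ is the standard normal distribution function. (The minus sign in $a_n$ agrees with [1]; it is printed as a plus in [10].) Assume that

- (i) the $x_{ik}$ are independent, and their laws may depend on $i$, $k$ and $n$;
- (ii) $Ex_{ik}=0$, $Ex_{ik}^2=1$ and $E|x_{ik}|^r\le K$, for constants $r\in(2,4]$ and $K<\infty$;
- (iii) $p\to\infty$ and $\log p=O(n^\kappa)$ for some $0<\kappa<(r-2)/(3r)$.

For almost sure statements we also assume that

- (iv) the matrices $X_n$ are corners of one infinite array with identically distributed columns, $p=p_n$ is nondecreasing, $p_n\ge n^c$ for some $c>0$ and all large $n$, and $\log p_n$ is regularly varying.

The criteria depend on the data only through its outliers. Let $b=n^{1/(3r)}$ and $B=n^{1/3}$. Call a column *extreme* if it has an entry of modulus greater than $B$. Call $x_{ik}$ *retained* if $|x_{ik}|>b$ or column $k$ is extreme. Set $y_{ik}=x_{ik}$ for retained entries, and $y_{ik}=\mu_{ik}:=E(x_{ik}\mid |x_{ik}|\le b)$ for the others. Define
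$$J_{ij}=\frac1{\sqrt n}\sum_{k=1}^ny_{ik}y_{jk},\qquad \sigma_i^2=1+\frac1n\sum_{k=1}^nx_{ik}^2I(|x_{ik}|>b).$$
We treat both statistics together. Throughout, either
$$M_n=T_n\ \text{ and }\ w_{ij}=1,\qquad\text{or}\qquad M_n=L_n\ \text{ and }\ w_{ij}=\sigma_i\sigma_j .$$
Finally, let
$$\Delta_n(t)=\sum_{i<j}\Psi\big(tw_{ij}-|J_{ij}|\big)\,I\big(|J_{ij}|>\ell^{-1/2}\big).$$

**Theorem 1.** *Under (i)–(iv), almost surely,*
$$\limsup_{n\to\infty}\sqrt{\frac n{\log p}}\,M_n=u^*:=\inf\Big\{u>2:\ \sum_n\frac1nE\big[1\wedge\Delta_n(u\sqrt\ell)\big]<\infty\Big\},$$
*where $\inf\emptyset=\infty$. Moreover,*
$$\lim_{n\to\infty}\sqrt{\frac n{\log p}}\,M_n=2\quad\text{a.s.}\tag{1}$$
*if and only if this series converges for every $u>2$.*

**Theorem 2.** *Under (i)–(iii), the limit*
$$P(nM_n^2-a_n\le s)\to F(s):=\exp\Big\{-\frac{e^{-s/2}}{\sqrt{8\pi}}\Big\}\quad\text{for all }s\in\mathbb R\tag{2}$$
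*holds if and only if $\Delta_n(\sqrt{a_n+s})\to0$ in probability for every $s$. Whether or not it holds, $\limsup_nP(nM_n^2-a_n\le s)\le F(s)$.*

With more moments, one observation determines both criteria. Let $g_{ij}$ be independent standard normal variables, independent of the data, and put
$$\delta_n(t)=P\Big(\text{for some }i<j\le p,\quad \frac{|x_{i1}x_{j1}|}{\sqrt n}>1\ \text{ and }\ \frac{|x_{i1}x_{j1}|}{\sqrt n}+g_{ij}>t\Big).$$

**Theorem 3.** *Assume (i)–(iii) and that the columns are identically distributed. Suppose that $p=O(n^\alpha)$ and $\sup E|x_{ik}|^{r_1}<\infty$ for some $r_1>2+2\alpha$. Then, for every $A>0$,*
$$\sup_{0\le t\le A\sqrt\ell}\Big|P(\sqrt nM_n\le t)-\exp\{-p^2\Psi(t)-n\delta_n(t)\}\Big|\to0 .\tag{3}$$
*The limit (2) holds if and only if $n\delta_n(\sqrt{a_n})\to0$. If (iv) also holds, then*
$$u^*=\inf\Big\{u>2:\ \sum_n\min\{1/n,\ \delta_n(u\sqrt\ell)\}<\infty\Big\}.\tag{4}$$

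**Theorem 4.** *Let $p=n$, $\beta>0$ and $1<\gamma<3/2$. Take an infinite array of independent symmetric entries as follows. For large $i$, $|x_{ik}|$ equals $(\beta^2i\log i)^{1/4}$ with probability $i^{-\gamma}\log^2i$, and otherwise equals the constant that makes the variance one. The remaining finitely many rows consist of random signs. Then*
$$\lim_{n\to\infty}\sqrt{\frac n{\log n}}\,M_n=\max\{2,\ \beta+\sqrt{6-4\gamma}\}\quad\text{a.s.}$$
*If $\beta+\sqrt{6-4\gamma}=2$, then (1) holds but $nM_n^2-a_n\to\infty$ in probability.*

**Remark 1.** For i.i.d. entries with finite variance and $p\asymp n$, the strong law for $L_n$ is equivalent to
$$\sum_nP\Big(\max_{i<j\le n}|x_{i1}x_{j1}|\ge\sqrt{n\log n}\Big)<\infty,$$
and it implies (2); see [2, 6]. Theorem 4 shows that both statements fail for heterogeneous components. For $\beta=0.9$ and $\gamma=1.1$, the terms of this series are eventually zero, yet the almost sure limit exceeds $2$.

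**Corollary 1.** *Assume (i)–(iii), identically distributed columns, $p=O(n^\alpha)$, and*
$$\sup E\frac{|x_{ik}|^{2+4\alpha}}{\log^a(e+|x_{ik}|)}<\infty\quad\text{for some }a\ge0.$$
*If $a<\alpha+1/2$, then (2) holds. If $a<\alpha$ and (iv) holds, then (1) holds. These conclusions can fail at $a=\alpha+1/2$ and $a=\alpha$, respectively.*

**Corollary 2.** *Assume (i), $Ex_{ik}=0$, $Ex_{ik}^2=1$, and $\sup E\exp(t_0|x_{ik}|^\nu)<\infty$ for some $t_0>0$ and $0<\nu<1$. If $p\to\infty$ and $\log p=o(n^{\nu/(4-\nu)})$, then (2) holds. If (iv) also holds, so does (1).*

**Remark 2.** Corollary 1 with $\alpha=1$ and $a=0$ replaces the $30+\tau$ moments of [10] by six. A nonmonotone $p_n\sim yn$ is covered by comparison with $\lfloor yn/2\rfloor$ and $\lceil2yn\rceil$, since $M_n$ increases with $p$. The sufficient condition for (2) in Corollary 1 is of the kind noted in [4, Remark 1.3]. For the strong law with $p\asymp n$, the value $a=3/2$ suffices for i.i.d. entries [2], whereas the heterogeneous threshold is $a=1$.

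**Remark 3.** Corollary 2 answers the question in [10] about $p/n\to\infty$. Its exponent $\nu/(4-\nu)$ is optimal already for i.i.d. entries [8]. We do not reach the full i.i.d. range of [8] for $\nu\ge1$, and we do not claim that the range of $\kappa$ in (iii) is optimal.

## 3. Proof of Main Results

Splitting a sum into a Gaussian part and a few large terms is classical [11], and conditioning on large observations so that they act as a shift is used in [9]. Lemma 1 is an instance of Cramér's conjugate method. Two large entries in one observation also drive the necessity proofs in [6, 8]. Proposition 2 is an argument of Baum–Katz type [12]. We use standard inequalities for independent sums (see, e.g., [13]).

The positive constants $c,C$ may change from line to line but do not depend on $n,i,j,k$, and $n$ is taken large. Fix $\kappa<\kappa'<(r-2)/(3r)$ and put $\lambda=n^{\kappa'}$ and $N=n^{(r-2)/(3r)}$. Then
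$$\ell+\log n=o(\lambda),\qquad N=b^{r-2}=B/b^2,\qquad bB=\sqrt{n/N},\qquad N^3b^6=n .$$
Also $Ex_{ik}^2I(|x_{ik}|>b)\le K/N$ and $|\mu_{ik}|\le C/(bN)$.

Since $-\Psi'(x)/\Psi(x)\le1+x_+$, we have
$$\Psi(x)\le\Psi(x-h)\le e^{h(1+x_+)}\Psi(x),\qquad h\ge0.\tag{5}$$
If $Y$ is a sum of independent variables with values in $[0,v]$, then $Ee^{Y/v}\le e^{2EY/v}$, so
$$P(Y>2EY+vx)\le e^{-x}.\tag{6}$$

**Lemma 1.** *Fix $m$. Let $G=\sum_{k\le n}\xi_k$ be a sum of independent centered vectors in $\mathbb R^m$ with*
$$|\xi_k|\le CN^{-1/2},\qquad\sum_kE|\xi_k|^3\le CN^{-3/2},\qquad\|\operatorname{Cov}G-I\|\le C/N .$$
*Let $g$ be standard normal. Uniformly over nonempty compact intervals $I_1,\dots,I_m$,*
$$P(G_a\notin I_a\text{ for all }a)=(1+O(n^{-c}))\prod_{a=1}^mP(g\notin I_a)+O(e^{-\lambda/2}).$$

*Proof.* Let $\rho=(N/\lambda)^{1/6}$ and $h=1/(\rho\sqrt\lambda)$. For $z\in\mathbb C^m$ put $\mathcal M(z)=Ee^{z\cdot G}$, with the bilinear dot product. If $|z|\le C\rho^2\sqrt\lambda=C\sqrt N/\rho$, then $|z\cdot\xi_k|=o(1)$, and
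$$\log Ee^{z\cdot\xi_k}=\tfrac12E(z\cdot\xi_k)^2+O(|z|^3E|\xi_k|^3).$$
Hence, in this range,
$$\mathcal M(z)=\exp\{z\cdot z/2+O(\rho^{-2})\}.\tag{7}$$

Let $U$ be independent of $G$, with independent coordinates that are sums of $D\ge2$ independent uniform variables on $[-1,1]$. Its transform $\psi(z)=\prod_a(\sinh z_a/z_a)^D$ satisfies $\psi(z)=1+O(|z|)$ and $|\psi(z)|\le C\prod_a(1+|z_a|)^{-D}$ for $|\operatorname{Re}z|\le1$. By Fourier inversion, $G+hU$ has density
$$f(x)=(2\pi)^{-m}\int_{\mathbb R^m}e^{-z\cdot x}\mathcal M(z)\psi(hz)\,du,\qquad z=x+\mathrm iu .$$

Let $\max_a|x_a|\le2\sqrt\lambda$. For $|u|\le\rho^2\sqrt\lambda$, the integrand equals $e^{-|x|^2/2-|u|^2/2}(1+O(\rho^{-1}+h|u|))$ by (7). For the other $u$, use
$$|e^{-z\cdot x}\mathcal M(z)|\le e^{-|x|^2}\mathcal M(x)\le Ce^{-|x|^2/2}.$$
The integral of $|\psi(hz)|$ over these $u$ is at most $Ch^{-m}\rho^{1-D}$, which is $O(\rho^{-1})$ for a large fixed $D$. So $f(x)$ is $1+O(\rho^{-1})$ times the standard normal density.

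By (7) and Chernoff's bound, both laws give mass $O(e^{-\lambda/2})$ to the remaining $x$. This proves the assertion for $G+hU$, with any Borel sets in place of the intervals.

Finally, $|hU_a|\le Dh$. By (5), moving the endpoint of a half-line by $Dh$ changes its Gaussian measure by a factor $1+O(\rho^{-1})$, up to an additive error $O(e^{-\lambda/2})$. Enlarging and shrinking the two half-lines that form each $I_a^c$ gives the result for $G$. $\square$

**Lemma 2.** *With probability $1-O(n^{-2})$, for all $i\le p$,*
$$\Big|\frac1n\sum_kx_{ik}^2-\sigma_i^2\Big|\le\frac CN,\qquad|\bar x_i|\le C\sqrt{\frac\lambda n}\,\sigma_i,\qquad\sum_kx_{ik}^2I(b<|x_{ik}|\le B)\le\frac{Cn}N .$$

*Proof.* It suffices to prove each bound for one row with probability $1-O(e^{-\lambda})$.

The sum $\sum_kx_{ik}^2I(|x_{ik}|\le b)$ has mean $n+O(n/N)$. By Bernstein's inequality, its deviation is at most $C(b\sqrt{n\lambda}+b^2\lambda)\le Cn/N$. This is the first bound.

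For the second, truncate at $\sqrt{n/\lambda}$. The truncated sum has mean at most $\sqrt{n\lambda}$ in modulus, and deviation at most $C\sqrt{n\lambda}$ by Bernstein's inequality. By (6), at most $3\lambda$ entries exceed the truncation level. By Cauchy–Schwarz, they contribute at most $(3\lambda\sum_kx_{ik}^2)^{1/2}\le C\sqrt{n\lambda}\,\sigma_i$.

By (6), the third sum is at most $2Kn/N+B^2\lambda$. Since $r\le4$, we have $N\le n^{1/6}$ and hence $B^2\lambda\le n/N$. $\square$

We now introduce the auxiliary statistic
$$W_n=\max_{i<j}\frac{|S_{ij}|}{w_{ij}},\qquad S_{ij}=\frac1{\sqrt n}\sum_{k=1}^nx_{ik}x_{jk}.$$

**Lemma 3.** *(a) For each $A>0$, with probability tending to one, either $|\sqrt nM_n-W_n|\le CN^{-1/2}$, or both $\sqrt nM_n$ and $W_n$ exceed $A\sqrt\ell$.*

*(b) Under (iv), almost surely, either $(\sqrt nM_n-W_n)/\sqrt\ell\to0$, or both $\sqrt{n/\ell}\,M_n$ and $W_n/\sqrt\ell$ are unbounded.*

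*Proof.* On the event of Lemma 2,
$$|\sqrt n\,\omega_{ij}-S_{ij}|\le C\lambda n^{-1/2}\sigma_i\sigma_j,\qquad\omega_{ii}=\sigma_i^2(1+O(1/N)).\tag{8}$$
For $M_n=L_n$ this gives $|\sqrt nL_n-W_n|\le C(W_n/N+N^{-1/2})$, which proves both parts.

Let $M_n=T_n$ and $\sigma^*_n=\max_i\sigma_i$. If $\sigma_n^*\le4n^{1/8}$, then (8) gives $|\sqrt nT_n-W_n|\le C\lambda n^{-1/4}\le CN^{-1/2}$, because $r\le4$.

To handle larger $\sigma_n^*$, put $D=\lfloor\min(p/2,\sqrt N)\rfloor$, and let $i$ maximize $\sigma_i$ over $i>D$. Given the rows after the $D$th, the variables $S_{ij}$, $j\le D$, are independent and centered, with variance $v^2=n^{-1}\sum_kx_{ik}^2\ge\sigma_i^2-1$. Rosenthal's inequality bounds their $r$th absolute moments by $Cv^r$. By the Paley–Zygmund inequality, each satisfies $|S_{ij}|\ge v/2$ with probability at least $c$. Also $\max_{j\le D}\sigma_j^2\le2$, except with probability $KD/N$. Using (8) once more, we obtain
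$$P\big(\sigma_n^*>n^{1/8},\ \min(W_n,\sqrt nT_n)\le n^{1/10}\big)\le(1-c)^D+KD/N+O(n^{-2}).\tag{9}$$
Since $\sqrt\ell=o(n^{1/10})$, part (a) follows.

Under (iv), the bound (9) is summable along powers of two. Suppose that $\sigma_n^*>4n^{1/8}$, and let $m$ be the power of two in $[n,2n)$. The first bound of Lemma 2, at time $m$, gives $(\sigma_n^*)^2\le1+3(\sigma_m^*)^2$, so $\sigma_m^*>m^{1/8}$. Part (b) now follows from the Borel–Cantelli lemma. $\square$

Let $H$ be the number of extreme columns. Call the index $n$ *sparse* if $EH\le n^{3/5}$, and *dense* otherwise.

**Lemma 4.** *(a) For sparse $n$, $EJ_{ij}^2\le C/N$.*

*(b) Along any infinite sequence of dense $n$, the expected number of columns with at least two entries of modulus greater than $B$ tends to infinity. Both $W_n/\sqrt\ell$ and $\max_{i<j}|J_{ij}|/(w_{ij}\sqrt\ell)$ then tend to infinity in probability.*

*Proof.* Let $\mathcal G$ be generated by the positions and values of the retained entries. Given $\mathcal G$, the other entries are independent, each with its law conditioned on $|x_{ik}|\le b$. Thus $y_{ik}y_{jk}=E(x_{ik}x_{jk}\mid\mathcal G)$. These products are independent over $k$, centered, and have variance at most one. Let $h_k$ be the probability that column $k$ is extreme.

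(a) In a nonextreme column, $y_{ik}^2\le x_{ik}^2I(|x_{ik}|>b)+\mu_{ik}^2$. A column can be extreme because of row $i$, row $j$, or another row. Hence
$$Ey_{ik}^2y_{jk}^2\le C/N^2+2K/N+h_k .$$
Average over $k$ and use $EH/n\le1/N$.

(b) The probabilities $P(|x_{ik}|>B)$ are at most $n^{-2/3}$, and their sum over $i$ is at least $h_k$. So the rows can be split into two groups, each with sum at least $(h_k-n^{-2/3})/2$. Both groups contain an entry of modulus above $B$ with probability at least $(h_k-n^{-2/3})_+^2/16$. The number $R$ of columns with at least two such entries therefore satisfies
$$ER\ge(EH-n^{1/3})^2/(16n)\to\infty .$$
Since $R$ is a sum of independent indicators, $R/ER\to1$ in probability.

In such a column $k$, take the first two rows $i,j$ with entries of modulus above $B$. Fix $A>1$, and discard the column if any of
$$\frac1{\sqrt n}\Big|\sum_{l\ne k}x_{il}x_{jl}\Big|,\qquad\frac1{\sqrt n}\Big|\sum_{l\ne k}y_{il}y_{jl}\Big|,\qquad\frac1n\sum_{l\ne k}x_{il}^2,\qquad\frac1n\sum_{l\ne k}x_{jl}^2$$
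exceeds $A$. Given column $k$, each of these has mean at most one. The expected number discarded is thus at most $4ER/A$, and some column survives with probability at least $1-8/A-o(1)$. For its pair,
$$\frac{\min(|S_{ij}|,|J_{ij}|)}{w_{ij}}\ge\frac{|x_{ik}x_{jk}|}{2\sqrt n\,(2A+x_{ik}^2/n)^{1/2}(2A+x_{jk}^2/n)^{1/2}}\ge\frac{n^{1/6}}{6A}.$$
Since $\sqrt\ell=o(n^{1/6})$ and $A$ is arbitrary, (b) follows. $\square$

Let $\Omega_n\in\mathcal G$ be the event that $H\le n^{2/3}$ and the third bound of Lemma 2 holds for all $i$. For sparse $n$ we have $P(\Omega_n^c)=O(n^{-c})$. For $t\ge0$ put
$$q_{ij}(t)=\Psi(tw_{ij}-J_{ij})+\Psi(tw_{ij}+J_{ij}),\qquad\Lambda(t)=\sum_{i<j}q_{ij}(t).$$

**Proposition 1.** *Uniformly on $\Omega_n$ and in $t\ge0$,*
$$P(W_n\le t\mid\mathcal G)=\prod_{i<j}(1-q_{ij}(t))+o(1),\tag{10}$$
$$c(1\wedge\Lambda(t))-1/n\le P(W_n>t\mid\mathcal G)\le C(1\wedge\Lambda(t))+1/n,\tag{11}$$
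$$P(W_n\le t\mid\mathcal G)\le C/\Lambda(t)+Cn^{-c}.\tag{12}$$

**Proposition 2.** *Under (i)–(iv), almost surely,*
$$\limsup_n\frac{W_n}{\sqrt\ell}=u_0:=\inf\Big\{u>0:\ \sum_n\frac1nP(W_n>u\sqrt\ell)<\infty\Big\}.$$
*If $P(W_n\le u\sqrt\ell)=O(n^{-c})$, then $\liminf_nW_n/\sqrt\ell\ge u$ almost surely.*

*Proof of Proposition 1.* Work conditionally on $\mathcal G$, on $\Omega_n$. The variables $e_{ik}=x_{ik}-y_{ik}$ are independent and centered, and vanish at retained positions. Elsewhere $|e_{ik}|\le2b$, $v_{ik}:=Ee_{ik}^2=1+O(1/N)$, and $E|e_{ik}|^3\le Cb$. Set $v_{ik}=0$ at retained positions, and write $\sum'$ for a sum over nonextreme columns. Then
$$S_{ij}-J_{ij}=\sum\nolimits'_k\xi_{k,ij},\qquad\xi_{k,ij}=n^{-1/2}(e_{ik}e_{jk}+y_{ik}e_{jk}+e_{ik}y_{jk}).$$

Each row has $O(n/N)$ retained entries and satisfies $\sum'_ky_{ik}^2\le Cn/N$. The variance of $S_{ij}$ is therefore
$$n^{-1}\sum\nolimits'_k(v_{ik}v_{jk}+y_{ik}^2v_{jk}+v_{ik}y_{jk}^2)=1+O(1/N).$$
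For distinct $i,j,l$, the covariance of $S_{ij}$ and $S_{il}$ is $n^{-1}\sum'_kv_{ik}y_{jk}y_{lk}=O(1/N)$. Disjoint pairs are independent. Moreover $|\xi_{k,ij}|\le CbB/\sqrt n=CN^{-1/2}$, and
$$\sum\nolimits'_kE|\xi_{k,ij}|^3\le Cn^{-3/2}(nb^2+bBn/N)\le CN^{-3/2}.$$

Thus Lemma 1 applies to any $m$ distinct pairs, with the $\mathcal G$-measurable intervals $[-tw_{ij}-J_{ij},\,tw_{ij}-J_{ij}]$. Let $Z$ count the pairs with $|S_{ij}|>tw_{ij}$, and let $\mathrm e_m$ be the $m$th elementary symmetric function of the $q_{ij}(t)$. Since $p^{2m}e^{-\lambda/2}=O(n^{-2})$, for every fixed $m$ we get
$$E\binom Zm=(1+O(n^{-c}))\,\mathrm e_m+O(n^{-2}),\qquad \mathrm e_m\le\Lambda^m/m!.$$

The cases $m=1,2$ give (11), through $(EZ)^2/EZ^2\le P(Z>0)\le EZ$. For $\Lambda\ge1$ they also give $\operatorname{Var}Z\le C\Lambda+Cn^{-c}\Lambda^2$, and (12) follows from Chebyshev's inequality.

On $\{\Lambda\le A\}$, apply the Bonferroni inequalities to $Z$ and to independent events with probabilities $q_{ij}(t)$. This gives (10) there. On $\{\Lambda>A\}$, both terms in (10) are at most $C/A+o(1)$. Letting $A\to\infty$ completes the proof. $\square$

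*Proof of Proposition 2.* Write $\ell_n$ and $b_n$ to show the dependence on $n$. Fix $\varepsilon>0$, a pair $(i,j)$, and an interval of at most $n$ columns. By the inequalities of Doob, Rosenthal and Markov, except with probability $O((\log n)^{-r/2})$, every initial segment of this interval satisfies
$$\Big|\sum_kx_{ik}x_{jk}\Big|\le\varepsilon\sqrt{n\ell_n},\qquad\sum_kx_{lk}^2I(|x_{lk}|>b_n)\le\varepsilon n\quad(l=i,j).\tag{13}$$
The exceptional probability is summable along geometric sequences, because $r>2$.

Apply (13) to a pair attaining $W_n$ and to columns $n+1,\dots,2n$. It gives
$$W_m\ge\sqrt{n/m}\,(W_n-\varepsilon\sqrt{\ell_n})/(1+\varepsilon),\qquad n\le m\le2n .$$
Given $0<u<u'$, regular variation therefore lets us choose $\varepsilon>0$ and $\theta>1$ with the following property.

(∗) On $\{W_n>u'\sqrt{\ell_n}\}$, conditionally on the first $n$ columns, with probability $1-O((\log n)^{-r/2})$ we have $W_m>u\sqrt{\ell_m}$ for all $m\in[n,\theta^3n]$.

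Put $n_d=\lceil\theta^d\rceil$. The assertion about the lower limit follows from (∗) and the Borel–Cantelli lemma along $n_d$.

*Upper bound for the upper limit.* Suppose the series converges at $u$. Let $A_d$ be the event that $W_n>u'\sqrt{\ell_n}$ for some $n\in(n_{d-1},n_d]$. Applying (∗) at the first such $n$ gives
$$P(A_d)\le2P(W_m>u\sqrt{\ell_m}),\qquad m\in(n_d,n_{d+1}].$$
Multiplying by $1/m$ and summing shows that $\sum_dP(A_d)<\infty$. Hence the upper limit is at most $u_0$.

*Lower bound for the upper limit.* Suppose the series diverges at $u$. Fix an integer $Q\ge2$, and split the $n$ columns into $Q$ blocks whose sizes differ by at most one. For any pair, the $Q$ sums obtained from $S_{ij}$ by replacing one block with zeros add up to $(Q-1)S_{ij}$. This replacement does not increase $w_{ij}$. So one of the $Q$ resulting statistics is at least $(1-1/Q)W_n$.

The columns are exchangeable. Hence there is a deterministic $k_n\ge\lfloor n/Q\rfloor$ such that the statistic $W_n'$, obtained by replacing the first $k_n$ columns with zeros, satisfies
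$$P\big(W_n'>(1-1/Q)u\sqrt{\ell_n}\big)\ge Q^{-1}P(W_n>u\sqrt{\ell_n}).\tag{14}$$

In each dyadic interval choose an $n$ maximizing the right side. These maxima have an infinite sum. Passing to a suitable residue class of dyadic intervals, we keep an infinite sum and make the ratio of successive indices at least $2Q$. The events on the left of (14) then involve disjoint sets of columns, so infinitely many of them occur almost surely.

A pair attaining $W_n'$ is independent of the first $k_n$ columns. By (13) and Borel–Cantelli, $W_n\ge(W_n'-\varepsilon\sqrt{\ell_n})/(1+\varepsilon)$ eventually along this sequence. Letting $\varepsilon\to0$ and $Q\to\infty$ shows that the upper limit is at least $u$. $\square$

*Proof of Theorem 1.* Let $t\le A\sqrt\ell$. By (5), a pair with $|J_{ij}|\le\ell^{-1/2}$ has $q_{ij}(t)\le C\Psi(t)$. Thus
$$\Delta_n(t)\le\Lambda(t)\le2\Delta_n(t)+Cp^2\Psi(t).$$

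Take $t=u\sqrt\ell$ with $u>2$, so that $p^2\Psi(t)=O(n^{-c})$. For sparse $n$, (11) shows that each of $P(W_n>t)$ and $E[1\wedge\Delta_n(t)]$ is at most a constant times the other, plus $O(n^{-c})$. For large dense $n$, both are at least $1/4$ by Lemma 4. Hence the series defining $u_0$ and $u^*$ converge for the same $u>2$. In particular, $u_0=\infty$ if and only if $u^*=\infty$.

Suppose that $u_0<\infty$. By Proposition 2 and Lemma 4, all large $n$ are sparse. Let $0<u<2$, and choose $\varepsilon>0$ with $u(1+\varepsilon)<2$. Since $E(\sigma_i^2-1)\le K/N$, with probability $1-O(1/N)$ at least half of the rows have $\sigma_i^2\le1+\varepsilon$. In that case
$$\Lambda(u\sqrt\ell)\ge cp^2\Psi(u(1+\varepsilon)\sqrt\ell)\ge n^c .$$
By (12) and Proposition 2, $\liminf_nW_n/\sqrt\ell\ge2$ almost surely.

It follows that $u_0=u^*$ in all cases, and that $W_n/\sqrt\ell\to2$ almost surely exactly when $u^*=2$. Lemma 3(b) transfers these conclusions to $M_n$. $\square$

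*Proof of Theorem 2.* Since $\sqrt{\ell/N}\to0$ and $F$ is continuous, Lemma 3(a) allows us to replace $\sqrt nM_n$ by $W_n$. Put $t=\sqrt{a_n+s}$, so that $p^2\Psi(t)\to e^{-s/2}/\sqrt{8\pi}$.

Along an infinite sequence of dense indices, Lemma 4 gives $P(W_n\le t)\to0$ and $P(\Delta_n(t)\ge1/2)\to1$. Then both (2) and the criterion fail, and the upper bound holds along that sequence. It remains to consider sparse indices.

Put $q_{ij}^0=q_{ij}(t)I(|J_{ij}|\le\ell^{-1/2})$. The ratios $q_{ij}^0/(2\Psi(t))$ are uniformly bounded. By Lemma 4(a) and $E(\sigma_i^2-1)\le K/N$, both $\sqrt\ell J_{ij}$ and $\ell(w_{ij}-1)$ tend to zero in probability, uniformly in $i,j$. By (5), the ratios therefore tend to one in $L^1$, uniformly in $i,j$. Hence $\prod_{i<j}(1-q^0_{ij})\to F(s)$ in probability, and (10) gives
$$P(W_n\le t)=F(s)\,E\prod_{|J_{ij}|>\ell^{-1/2}}(1-q_{ij}(t))+o(1).$$
The last product lies in $[0,1]$ and between $1-2\Delta_n(t)$ and $e^{-\Delta_n(t)}$. Its mean tends to one exactly when $\Delta_n(t)\to0$ in probability. Both assertions follow. $\square$

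*Proof of Theorem 3.* Let $t\le A\sqrt\ell$. Along dense indices, $n\delta_n(t)\ge ER/2\to\infty$, with $R$ as in the proof of Lemma 4. Both terms in (3) then tend to zero.

Now let $n$ be sparse. Choose $0<\eta<(r-2)/(6r)$ with $r_1(1-2\eta)>2+2\alpha$, and put $\tau=n^{1/2-\eta}$. Then $\tau>bB$ and $np\tau^{-r_1}=O(n^{-c})$. Call a product $x_{ik}x_{jk}$ a *jump* if its modulus exceeds $\tau$. By Markov's inequality and union bounds, with probability $1-O(n^{-c})$:

- no entry has modulus greater than $\tau$;
- no pair has two jumps;
- at most $p^2n^{-c}$ pairs have a jump.

Let $z_{ij}$ be the modulus of the jump of $(i,j)$ divided by $\sqrt n$, or zero if there is none.

If $x_{ik}$ or $x_{jk}$ is not retained, then $|x_{ik}x_{jk}|$ and $|y_{ik}y_{jk}|$ are both at most $bB$. So the products $y_{ik}y_{jk}$ of modulus above $\tau$ are exactly the jumps. The sum $\sum_ky_{ik}y_{jk}I(|y_{ik}y_{jk}|\le\tau)$ has mean $O(n\tau^{1-r_1})=O(\tau)$, and variance $O(n/N)$ by Lemma 4(a). Apply Bernstein's inequality to this sum, and apply (6) to $\sum_kx_{ik}^2I(b<|x_{ik}|\le\tau)$. With probability $1-O(n^{-c})$, for all pairs,
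$$|J_{ij}|=z_{ij}+O(n^{-c}),\qquad w_{ij}=1+O(n^{-c}).$$

Work on the intersection of these events. Put $q'_{ij}=2\Psi(t)$ if $z_{ij}=0$, and $q'_{ij}=\Psi(t-z_{ij})I(z_{ij}>1)$ otherwise. By (5),
$$|q_{ij}(t)-q_{ij}'|\le Cn^{-c}q'_{ij}+Ce^{2t}\Psi(t)I(z_{ij}>0).$$
Since $e^{2t}=n^{o(1)}$, summation gives
$$\sum_{i<j}|q_{ij}(t)-q'_{ij}|\le Cn^{-c}\sum_{i<j}q'_{ij},\qquad\sum_{i<j}q'_{ij}=(1+o(1))p^2\Psi(t)+V(t).\tag{15}$$
Here
$$V(t)=\sum\Psi\Big(t-\frac{|x_{ik}x_{jk}|}{\sqrt n}\Big),\qquad \Pi(t)=\prod\Phi\Big(t-\frac{|x_{ik}x_{jk}|}{\sqrt n}\Big),$$
where the sum and product run over $i<j$ and $k$ with $|x_{ik}x_{jk}|>\sqrt n$.

If $\sum|q-q'|\le\varepsilon\sum q'$ with $\varepsilon\le1/2$, then
$$\Big|\prod(1-q)-\prod(1-q')\Big|\le\sup_{x\ge0}\min(\varepsilon x,e^{-x/2}),$$
which tends to zero with $\varepsilon$. Therefore $\prod(1-q_{ij}(t))=e^{-p^2\Psi(t)}\Pi(t)+o(1)$. Since
$$E\Pi(t)=(1-\delta_n(t))^n=e^{-n\delta_n(t)}+o(1),$$
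formula (10) proves (3) for $W_n$. For $t\ge1$, (15) remains valid with $q_{ij}(t\pm CN^{-1/2})$ in place of $q_{ij}(t)$, so Lemma 3(a) gives (3) for $M_n$. For $t<1$, both terms in (3) tend to zero by monotonicity.

Next, $\frac12(1\wedge V)\le1-\Pi\le1\wedge V$, so
$$E[1\wedge V(t)]\asymp1\wedge n\delta_n(t).\tag{16}$$
By (5), $V(\sqrt{a_n+s})\asymp V(\sqrt{a_n})$ for each fixed $s$. Together with (3), this proves the criterion for (2).

Finally, assume (iv) and take $t=u\sqrt\ell$ with $u>2$. By (11), (15) and (16), $P(W_n>t)$ and $1\wedge n\delta_n(t)$ are comparable up to an additive $O(n^{-c})$ for sparse $n$. Both tend to one along dense indices. Since $u^*=u_0\ge2$, formula (4) follows. $\square$

*Proof of Theorem 4.* Moments of every order below $4\gamma$ are uniformly bounded, so Theorem 3 applies with $\alpha=1$. For large $n$ there are no extreme columns.

Every product satisfies $|x_{i1}x_{j1}|\le\beta\sqrt{n\ell}$. It can exceed $\sqrt n$ only if both entries take their large values and $i,j\ge cn/\ell^2$. Conversely, two of the rows in $[n-n/\ell,n]$ take their large values with probability at least $cn^{2-2\gamma}\ell^2$. The modulus of their product, divided by $\sqrt n$, is then at least $\beta\sqrt\ell-C/\sqrt\ell$. By (5), for $t\le A\sqrt\ell$,
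$$cn^{3-2\gamma}\ell^2\,\Psi(t-\beta\sqrt\ell)\le n\delta_n(t)\le n^{3-2\gamma+o(1)}\,\Psi(t-\beta\sqrt\ell).\tag{17}$$
Thus $n\delta_n(u\sqrt\ell)=n^{3-2\gamma-(u-\beta)_+^2/2+o(1)}$, and (4) gives the stated value for the upper limit.

The lower limit is at least $2$ by the proof of Theorem 1. Let $0<u<\beta+\sqrt{6-4\gamma}$, and cap the contribution of each column to $V(u\sqrt\ell)$ at one. We obtain a sum of independent $[0,1]$-valued variables with mean at least $n\delta_n(u\sqrt\ell)\ge n^c$. Chebyshev's inequality, (15) and (12) give $P(W_n\le u\sqrt\ell)=O(n^{-c})$. Proposition 2 and Lemma 3(b) now yield the almost sure limit.

If $\beta+\sqrt{6-4\gamma}=2$, then (17) gives $n\delta_n(2\sqrt\ell)\ge c\ell^{3/2}$. By (3), $P(nM_n^2>4\ell)\to1$. Since $4\ell-a_n\to\infty$, the last assertion follows. $\square$

*Proof of Corollary 1.* The moment assumption and independence give
$$P(|x_{i1}x_{j1}|>x)\le Cx^{-2-4\alpha}(\log x)^{2a},\qquad x\ge2.$$
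For $t\ge\frac32\sqrt\ell$, split according to whether a product exceeds $\sqrt{n\ell}$. A union bound gives
$$n\delta_n(t)\le Cp^2n^{-2\alpha}(\log n)^{2a}\big(\ell^{-1-2\alpha}+\Psi(\sqrt\ell/2)\big)\le C(\log n)^{2a-1-2\alpha}.$$
Both positive assertions follow from Theorems 1 and 3.

For sharpness, take $p=\lfloor n^\alpha\rfloor$. Use the construction of Theorem 4, but with large value $(9i^{1/\alpha}\log i)^{1/4}$ taken with probability $i^{-1-1/(2\alpha)}(\log i)^{a-\alpha-1/2}$. The moment assumption holds. For a small fixed $\varepsilon>0$, two large values in rows of $[(1-\varepsilon)p,p]$ have a product of modulus above $\frac52\sqrt{n\ell}$. Hence
$$n\delta_n(\tfrac52\sqrt\ell)\ge c(\log n)^{2a-1-2\alpha}.$$
For $a=\alpha+1/2$ this does not tend to zero, so (2) fails. For $a=\alpha$ the series in (4) diverges at $u=5/2$, so (1) fails. $\square$

*Proof of Corollary 2.* Choose $r$, possibly greater than $4$, with $(r-2)/(3r)>\nu/(4-\nu)$. Put $U_i=\sum_k|x_{ik}|^\nu I(|x_{ik}|>b)$. Uniformly in $i$,
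$$Ee^{t_0U_i/2}\le(1+Ce^{-t_0b^\nu/2})^n\to1,\qquad P(U_i>0)\to0 .\tag{18}$$
So with probability $1-O(n^{-2})$ we have $\max_iU_i\le C(\ell+\log n)$. On this event,
$$\sum_kx_{ik}^2I(|x_{ik}|>b)\le U_i^{2/\nu}=o(n^{2/3}).$$

In the proofs of Theorems 1 and 2, the restriction $r\le4$ was used only for the third bound of Lemma 2 and for the treatment of $\sigma_n^*$ in Lemma 3. The last display gives that third bound. It also gives $\sigma^*_n\le2$, so Lemma 3 follows directly from (8). Both theorems therefore apply with this $r$.

By (18), except with probability $O(1/p)$, we have $\max_iU_i\le C\ell$, and then no column is extreme. Also $|\mu_{ik}|\le n^{-2}$. Writing $U=U_i+U_j$, on this event we have
$$|J_{ij}|\le n^{-1/2}U^{2/\nu}+1/n .$$
In particular, a pair with $U=0$ does not contribute to $\Delta_n$. For $t\le A\sqrt\ell$, the assumption $\ell^{(4-\nu)/\nu}=o(n)$ gives $(1+t)|J_{ij}|\le o(1)(U+1)$. By (5) and (18),
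$$E[1\wedge\Delta_n(t)]\le\frac Cp+Cp^2\Psi(t)\max_{i<j}E\big[e^{t_0U/2}I(U>0)\big]=\frac Cp+o(1)\,p^2\Psi(t).$$
This tends to zero at $t=\sqrt{a_n+s}$. Under (iv), it is $O(n^{-c})$ at $t=u\sqrt\ell$ for each $u>2$. Theorems 2 and 1 complete the proof. $\square$
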